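# The Price of Distributional Robustness Can Be Negative: Minimax Rates for Data-Driven Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven controller can be designed for one estimate of the disturbance law or, in the distributionally robust (DR) approach, for the worst law in an ambiguity set. The second option is usually regarded as insurance that costs some performance. We show that it achieves learning rates that no plant-independent estimate can achieve. We consider output-feedback linear quadratic control with covariance eigenvalues decaying as $i^{-\alpha}$, $\alpha>1$, and an oracle controller of bounded closed-loop gain. With $N$ samples, the minimax excess cost has order $N^{-\min\{\alpha/(\alpha+1),\,\alpha-1\}}$, with a logarithm at the crossover. A martingale-constrained Wasserstein ball attains it in every dimension and for every horizon. The ordinary Wasserstein ball attains it if and only if $\alpha\ge1+\sqrt2$. By contrast, certainty equivalence with any plant-independent estimator is limited to the slower rate $N^{-(\alpha-1)/\alpha}$, even for Gaussian noise. Over unrestricted horizons, its worst-case excess cost is infinite for every $N$.

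## I. Introduction

Disturbance models are often built separately from the controllers that use them. A record of wind or demand forecast errors is summarized once and then serves plants with different sensors, actuators and objectives. The summary can be a single estimated law, which leads to certainty equivalent (CE) control. It can also be a set of laws, such as a Wasserstein ball around the empirical distribution, which leads to DR control [2].

Martin and Belgioioso [1] asked how much the DR controller loses against an oracle that knows the true law. They bounded this *price of distributional robustness* by a quadratic polynomial in the radius. They deduced that order $\epsilon^{-d}$ samples suffice for accuracy $\epsilon$, where $d$ is the dimension of the whole disturbance trajectory, and proposed reducing the dependence on $d$ as future work. General Wasserstein theory avoids this exponential dependence by using radii of order $N^{-1/2}$ [3], [4]. These results limit what robustness can cost, but do not say whether it gains anything over a good estimate.

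Several results suggest that it does not. In fixed dimension, robustification cannot asymptotically improve on empirical optimization [5]. In well-specified parametric models, estimating first and optimizing afterwards is asymptotically preferable to integrating the two steps [6]. For unknown dynamics, certainty equivalence already has a fast rate [7]. In scalar-output regression, inflating the sample covariance gives ridge regression, which is minimax optimal under polynomial spectral decay [8].

In this paper, we show that the answer changes for control problems whose dimension is not fixed. We determine the minimax rate and the exact rates of two Wasserstein ambiguity sets. Our central result is a lower bound that holds for *every* estimator of the disturbance law that does not use the plant. It covers linear and nonlinear covariance shrinkage [9], principal component truncation, and Bayesian designs with plant-independent priors. On the instance that proves this bound, the controller of [1], with a suitable radius, outperforms all of them by a power of $N$. Measured against CE design, the price of robustness is therefore negative there. To our knowledge, no separation in rates between an ambiguity set and all such estimators was previously known in linear quadratic control.

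The closest work is that of Nietert and Kuhn [10] on multivariate regression under an adversarial Wasserstein shift. For classes defined by a condition number, they prove that a spectral norm penalty is minimax optimal and that Wasserstein DR optimization can lose dimension-dependent factors. Our martingale ball produces the same penalty, by the matrix version of an identity of Li et al. [11]. Our lower bound for the ordinary ball also shares a mechanism with theirs: noise in some outputs absorbs the adversary's budget. We study sampling error without any conditioning assumption, and we impose causality.

Our upper bounds use a different spectral cutoff for each output direction. This idea appears in the multilevel operator learning method of Jin et al. [12]; see also [13]. There the cutoffs define an estimator in a given basis, whereas here they enter only the proof.

## II. Problem Statement

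We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. We also set $\langle A,B\rangle=\operatorname{Tr}(AB^\top)$ and $\|A\|_\Sigma^2=\operatorname{Tr}(A\Sigma A^\top)$.

Consider, over a horizon of length $T$, the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,$$
with cost $\mathbf x^\top\mathbf Q\mathbf x+\mathbf u^\top\mathbf R\mathbf u$, where $\mathbf Q,\mathbf R\succeq0$. The stacked vector of $x_0$ and all $w_t,v_t$ equals $\mathbf E\xi$, where $\mathbf E$ is known and $\xi\in\mathbb R^d$ is random. We call these matrices the *plant*. The model of [1] has $\mathbf E=I$ and $\mathbf R\succ0$.

Under a causal linear output-feedback policy, $(\mathbf Q^{1/2}\mathbf x,\mathbf R^{1/2}\mathbf u)=\Phi\xi$ for a closed-loop map $\Phi$. Its norm $\|\Phi\|$ is the finite-horizon $\mathcal H_\infty$ gain. By the Youla parametrization [14], the achievable maps form an affine space
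$$\mathcal A=\{\Phi_0+\mathbf G\mathbf U\mathbf H:\ \mathbf U\text{ lower triangular with }T\times T\text{ blocks}\}.\tag{1}$$

The unknown law $\mathbb P^\star$ of $\xi$ has zero mean and covariance $\Sigma$. Let $J(\Phi,\mathbb P)=\mathbb E_{\mathbb P}|\Phi\xi|^2$. An *oracle* $\Phi^\star$ is a minimizer of $J(\Phi,\mathbb P^\star)=\|\Phi\|_\Sigma^2$ over $\mathcal A$. It satisfies $\langle D,\Phi^\star\Sigma\rangle=0$ for all $D\in\mathcal A-\mathcal A$, so the excess cost is
$$\Delta(\Phi):=J(\Phi,\mathbb P^\star)-J(\Phi^\star,\mathbb P^\star)=\|\Phi-\Phi^\star\|_\Sigma^2 .$$

**Assumption 1.** For some $\alpha>1$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ satisfy $\lambda_i\le i^{-\alpha}$. For some $\kappa\ge1$, we have $\mathbb E(a^\top\xi)^4\le\kappa(a^\top\Sigma a)^2$ for all $a\in\mathbb R^d$.

Up to scaling, this decay describes arbitrarily fine discretizations of a continuous-time disturbance on a bounded interval. Brownian motion has $\alpha=2$, and a Matérn process of smoothness $\nu$ has $\alpha=2\nu+1$.

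An *instance* is a plant together with a law. It is *admissible* if Assumption 1 holds with $\kappa=6$ and some oracle has $\|\Phi^\star\|\le2$. The dimensions and the horizon are unrestricted.

The data are $N$ independent samples $\mathcal D=(\xi^1,\dots,\xi^N)$ from $\mathbb P^\star$. Let $\hat{\mathbb P}$ be their centered empirical law, let $\hat\Sigma$ be its covariance, and let $\hat\xi\sim\hat{\mathbb P}$. We consider the ambiguity sets
$$\begin{aligned}
\mathbb B_{\rm W}^\rho&=\{\operatorname{Law}(\hat\xi+\delta):\ \mathbb E|\delta|^2\le\rho^2,\ \mathbb E\,\delta=0\},\\
\mathbb B_{\rm M}^\rho&=\{\operatorname{Law}(\hat\xi+\delta):\ \mathbb E|\delta|^2\le\rho^2,\ \mathbb E[\delta\mid\hat\xi]=0\}.
\end{aligned}$$
The first is the Wasserstein ball of [1], and the second is its martingale-constrained version [11]. A *DR controller* is any minimizer over $\mathcal A$ of $J_{\rm dr}(\Phi)=\sup_{\mathbb P\in\mathbb B}J(\Phi,\mathbb P)$.

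A *point estimator* is any measurable, possibly randomized, map from $\mathcal D$ to a matrix $\tilde\Sigma\succeq0$. Estimating an entire law is no more general, since the cost depends only on second moments. The *CE controller* $\Phi_{\rm ce}$ minimizes $\|\Phi\|_{\tilde\Sigma}$ over $\mathcal A$, with ties broken by least Frobenius norm. Like the two ambiguity sets, a point estimator does not take the plant as an input.

We address the following questions.

> 1. What is the smallest excess cost that $N$ samples can guarantee, and do DR controllers attain it?
> 2. Can a sufficiently good point estimate replace the ambiguity set?

## III. Main Results

The answers involve three rates:
$$r_{\rm M}=\sum_{i=1}^N(Ni^\alpha)^{-\frac{\alpha}{\alpha+1}},\qquad r_{\rm W}=N^{-\min\{\frac{\alpha}{\alpha+1},\frac{\alpha-1}{2}\}},\qquad r_{\rm P}=N^{-\frac{\alpha-1}{\alpha}}.$$
With $\alpha_0=(1+\sqrt5)/2$, the first satisfies
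$$r_{\rm M}\asymp\begin{cases}N^{-\alpha/(\alpha+1)}&\text{if }\alpha>\alpha_0,\\ N^{1-\alpha}\log(2N)&\text{if }\alpha=\alpha_0,\\ N^{1-\alpha}&\text{if }\alpha<\alpha_0.\end{cases}$$

Section III-A shows that the two DR controllers attain $r_{\rm M}$ and $r_{\rm W}$. Section III-B shows that no point estimator improves on $r_{\rm P}$. Section III-C establishes that the DR rates are exact, and Section III-D discusses implementation.

Throughout, $\zeta\in(0,1)$ is a confidence parameter. Constants, including those hidden in $\lesssim$, $\asymp$ and "large $N$", depend only on $\alpha,\kappa,\zeta$. In the lower bounds they depend only on $\alpha$.

### A. Suboptimality of the DR controllers

We first describe the penalty $\operatorname{pen}(\Phi)=J_{\rm dr}(\Phi)-\|\Phi\|_{\hat\Sigma}^2$ induced by each ambiguity set.

**Lemma 1.** For $\mathbb B_{\rm M}^\rho$, we have $\operatorname{pen}(\Phi)=\rho^2\|\Phi\|^2$. For $\mathbb B_{\rm W}^\rho$,
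$$\rho\|\Phi^\top\Phi\|_{\hat\Sigma}+\tfrac12\rho^2\|\Phi\|^2\le\operatorname{pen}(\Phi)\le2\rho\|\Phi\|\,\|\Phi\|_{\hat\Sigma}+\rho^2\|\Phi\|^2 .$$

*Proof.* Under the martingale constraint, the cross term in $\mathbb E|\Phi(\hat\xi+\delta)|^2$ vanishes. Moreover, $\mathbb E|\Phi\delta|^2\le\rho^2\|\Phi\|^2$, with equality for independent noise along a top right singular vector.

For $\mathbb B_{\rm W}^\rho$, the upper bound is Minkowski's inequality. Taking $\delta$ proportional to $\Phi^\top\Phi\hat\xi$ gives $\operatorname{pen}(\Phi)\ge2\rho\|\Phi^\top\Phi\|_{\hat\Sigma}$. The inclusion $\mathbb B_{\rm M}^\rho\subseteq\mathbb B_{\rm W}^\rho$ gives $\operatorname{pen}(\Phi)\ge\rho^2\|\Phi\|^2$. Averaging these proves the lower bound. ∎

We need two facts about the sampling error $Z=\hat\Sigma-\Sigma$. The second is a standard lower-tail estimate of the type proved in [15].

**Lemma 2.** Let the moment condition in Assumption 1 hold.

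(i) For all vectors $a,b$, we have $\mathbb E(a^\top Zb)^2\le10\kappa(a^\top\Sigma a)(b^\top\Sigma b)/N$.

(ii) There is $c_0=c_0(\kappa,\zeta)\in(0,1)$ such that, if $B\Sigma B^\top\preceq I$ and $\operatorname{Tr}(B\Sigma B^\top)\le c_0N$, then $BZB^\top\succeq-I/2$ with probability at least $1-\zeta/2$.

*Proof.* Let $\bar\xi$ be the sample mean. For (i), normalize $a^\top\Sigma a=b^\top\Sigma b=1$. The average of $(a^\top\xi^k)(b^\top\xi^k)$ has variance at most $\kappa/N$. The centering term $(a^\top\bar\xi)(b^\top\bar\xi)$ has second moment at most $(\kappa+3)/N^2$, because each factor has fourth moment at most this quantity. The claim follows.

For (ii), let $\eta=B\xi$ and $f(s)=\min\{s^2,K^2\}$. Since $s^2-f(s)\le s^4/K^2$, every unit vector $a$ satisfies
$$-a^\top BZB^\top a\le\frac{\kappa}{K^2}+\sup_{|b|\le1}\Big[\mathbb Ef(b^\top\eta)-\frac1N\sum_kf(b^\top\eta^k)\Big]+|B\bar\xi|^2 .$$
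The function $f$ is $2K$-Lipschitz. Symmetrization and the contraction principle [16] bound the mean of the supremum by $4K\,\mathbb E|N^{-1}\sum_k\pm\eta^k|\le4K\sqrt{c_0}$, where the signs are independent and uniform. The right-hand side is thus nonnegative with mean at most $\kappa/K^2+4K\sqrt{c_0}+c_0$. Choose $K$ and then $c_0$ to make this at most $\zeta/4$, and apply Markov's inequality. ∎

Our first theorem is an oracle inequality. It needs no assumption on the plant or on the gain of $\Phi^\star$.

**Theorem 1.** Let Assumption 1 hold. There is a constant $C$ such that each statement below holds with probability at least $1-\zeta$, simultaneously for all plants, all DR controllers $\hat\Phi$ and all $\Phi\in\mathcal A$.

(a) For $\mathbb B_{\rm M}^\rho$ with $\rho^2\ge Cr_{\rm M}$,
$$\Delta(\hat\Phi)\lesssim\Delta(\Phi)+\rho^2\|\Phi\|^2.$$

(b) For $\mathbb B_{\rm W}^\rho$ with $\rho\ge Cr_{\rm W}$,
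$$\Delta(\hat\Phi)\lesssim\Delta(\Phi)+(\rho+\rho^2)\|\Phi\|^2.$$

*Proof.* **Step 1: splitting the sampling error.** Work in an eigenbasis of $\Sigma$. Rows and columns of $Z$ with $\lambda_i=0$ vanish almost surely, so we may read $\Sigma^{-1/2}$ as a pseudoinverse. Put
$$\Lambda_k=\sum_{j>k}\lambda_j\lesssim(k+1)^{1-\alpha},\qquad n=\min\{d,\lfloor c_0N\rfloor\}.$$
Then $\Lambda_n\lesssim N^{1-\alpha}$. Let $\Pi$ project onto the first $n$ coordinates.

Given deterministic integers $k_1,\dots,k_n$, write $Z=Z_1+Z_2+Z_3$. Here $Z_3$ contains the entries $(i,j)$ with $i,j>n$, the matrix $Z_2$ contains those with $i\le n$ and $j>k_i$, and $Z_1$ contains the rest.

By Lemma 2(i), $\mathbb EZ_{ij}^2\lesssim\lambda_i\lambda_j/N$. The nuclear norm is at most the sum of the row norms, and $\mathbb E\hat\Sigma\preceq\Sigma$. Hence Markov's inequality gives, with probability at least $1-\zeta/2$,
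$$\begin{aligned}
a^2&:=\|Z_1\Sigma^{-1/2}\|_F^2\lesssim\Lambda_n+\frac1N\sum_{i\le n}\lambda_ik_i,\\
b^2&:=\|\Sigma^{-1/2}Z_2\|_F^2\lesssim\frac1N\sum_{i\le n}\Lambda_{k_i},\\
\|Z_2\|_*&\lesssim\sum_{i\le n}\sqrt{\lambda_i\Lambda_{k_i}/N},
\end{aligned}\tag{2}$$
together with $\operatorname{Tr}\hat\Sigma\lesssim1$ and $\operatorname{Tr}((I-\Pi)\hat\Sigma)\lesssim\Lambda_n$. The last bound implies $\|Z_3\|_*\lesssim\Lambda_n$.

Lemma 2(ii) with $B=\Sigma^{-1/2}\Pi$ gives $\Pi\hat\Sigma\Pi\succeq\Pi\Sigma\Pi/2$ with probability at least $1-\zeta/2$. We work on the intersection of these events, which does not depend on the plant. For every matrix $A$,
$$\|A\Pi\|_\Sigma^2\le2\|A\Pi\|_{\hat\Sigma}^2\le4\|A\|_{\hat\Sigma}^2+4\|A(I-\Pi)\|_{\hat\Sigma}^2 .$$
Adding $\|A(I-\Pi)\|_\Sigma^2\le\Lambda_n\|A\|^2$, and writing $C'$ for constants that do not depend on $C$, we obtain
$$\|A\|_\Sigma^2\le4\|A\|_{\hat\Sigma}^2+C'\Lambda_n\|A\|^2.\tag{3}$$

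**Step 2: a common inequality.** Let $D=\hat\Phi-\Phi$, $s=\|D\|_\Sigma$, $\gamma=\|\Phi\|$ and $\hat\gamma=\|\hat\Phi\|$. Expanding $J_{\rm dr}(\hat\Phi)\le J_{\rm dr}(\Phi)$ and using $\langle D,\Phi^\star\Sigma\rangle=0$ gives
$$\|D\|_{\hat\Sigma}^2+\operatorname{pen}(\hat\Phi)\le\operatorname{pen}(\Phi)-2\langle D,(\Phi-\Phi^\star)\Sigma\rangle-2\langle D,\Phi Z\rangle .$$
We have $|\langle D,\Phi Z_1\rangle|\le s\gamma a$ and $|\langle D,\Phi Z_3\rangle|\le(\hat\gamma+\gamma)\gamma\|Z_3\|_*$. By (3) and Young's inequality,
$$\frac{s^2}8+\operatorname{pen}(\hat\Phi)\le\operatorname{pen}(\Phi)+C'\big[\Delta(\Phi)+\gamma^2a^2+\Lambda_n(\hat\gamma^2+\gamma^2)\big]+2|\langle D,\Phi Z_2\rangle|.\tag{4}$$
Since $\Delta(\hat\Phi)\le2s^2+2\Delta(\Phi)$, it suffices to bound $s^2$.

**Step 3: the martingale ball.** Take $k_i=\lceil(Ni^\alpha)^{1/(\alpha+1)}\rceil$. Both $\lambda_ik_i/N$ and $\sqrt{\lambda_i\Lambda_{k_i}/N}$ are $\lesssim(Ni^\alpha)^{-\alpha/(\alpha+1)}$, and $N^{1-\alpha}\le r_{\rm M}$. Thus (2) gives $a^2+\Lambda_n+\|Z_2\|_*\lesssim r_{\rm M}$.

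The last term of (4) is therefore at most $C'r_{\rm M}(\hat\gamma^2+\gamma^2)$. For large $C$, the penalty $\rho^2\hat\gamma^2$ absorbs every term containing $\hat\gamma$. This proves (a).

**Step 4: the Wasserstein ball.** Let $\theta\in(0,1]$ be any number with
$$\Lambda_n\lesssim\theta^2,\qquad\frac1N\sum_{i\le n}i^{1-\alpha}\lesssim\theta^{1+1/\alpha}.\tag{5}$$
We prove (b) for all $\rho\ge C\theta$.

The choice $\theta=r_{\rm W}$ satisfies (5). The first condition holds because $r_{\rm W}^2\ge N^{1-\alpha}$. For $\alpha>2$, the sum in the second condition is bounded and $r_{\rm W}^{1+1/\alpha}\ge1/N$. For $\alpha\le2$, its left side is $\lesssim N^{1-\alpha}\log(2N)=r_{\rm W}^2\log(2N)\lesssim r_{\rm W}^{1+1/\alpha}$.

Take $k_i=\lceil i\theta^{-1/\alpha}\rceil$. Then (2) and (5) give $a^2\lesssim\theta$ and $b\lesssim\theta$. By Cauchy–Schwarz, $|\langle D,\Phi Z_2\rangle|\le b\|D^\top\Phi\|_\Sigma$. Now use the identity
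$$D^\top\Phi=\hat\Phi^\top\hat\Phi-\hat\Phi^\top D-\Phi^\top\Phi$$
and apply (3) to its first term. This yields
$$|\langle D,\Phi Z_2\rangle|\lesssim\theta\|\hat\Phi^\top\hat\Phi\|_{\hat\Sigma}+\theta^2\hat\gamma^2+\theta\hat\gamma s+\theta\gamma^2 .$$
Insert this into (4) and use $C'\theta\hat\gamma s\le s^2/16+4C'^2\theta^2\hat\gamma^2$. For large $C$, the lower bound in Lemma 1 absorbs the terms in $\|\hat\Phi^\top\hat\Phi\|_{\hat\Sigma}$ and $\hat\gamma^2$. The upper bound in Lemma 1 gives $\operatorname{pen}(\Phi)\lesssim(\rho+\rho^2)\gamma^2$, which proves (b). ∎

**Remark 1.** The proof does not require the ambiguity set to contain $\mathbb P^\star$. Accordingly, Theorem 1 bounds the true cost of the controller, and does not assert that $J_{\rm dr}$ is an upper confidence bound.

### B. Limits of certainty equivalence

All our lower bounds use *tracking plants*. Their state is $(x^a,x^b)$, with $x_0=(\xi,0)$, no other disturbances, and
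$$x^a_{t+1}=x^a_t,\qquad x^b_{t+1}=F_tx^a_t-u_t,\qquad y_t=C_tx_t^a .$$
The cost is $\sum_t|x_t^b|^2$. At each of $T-1$ stages, the controller thus observes $C_t\xi$, tracks the target $z_t=F_t\xi$, and pays $|z_t-u_t|^2$. Unequal dimensions are padded with zeros.

Given an instance $\mathcal I$ and an orthogonal matrix $V$, let $\mathcal I_V$ be obtained by replacing $\xi$ with $V\xi$ and $\mathbf E$ with $\mathbf EV^\top$. This change of coordinates preserves admissibility. An estimator is *equivariant* if $\tilde\Sigma(V\mathcal D)$ has the law of $V\tilde\Sigma(\mathcal D)V^\top$ for every fixed $\mathcal D$ and $V$. Every rule that shrinks or truncates the sample eigenvalues has this property.

**Theorem 2.** There is $c=c(\alpha)>0$ for which the following hold.

(a) For all large $N$, there is an admissible Gaussian instance $\mathcal I$ with $\Sigma\succ0$, $d\le4N^{1/\alpha}$, $T\le2+\log_2N$ and oracle cost $\asymp1$, with the following property. For every point estimator, there is an orthogonal $V$ such that, on $\mathcal I_V$,
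$$\Pr\big(\Delta(\Phi_{\rm ce})\ge c\,r_{\rm P}\big)\ge c .$$

(b) For all $N\ge1$ and $T\ge5$, there is an admissible Gaussian instance of horizon $T$ that has the same property with $N^{1-\alpha}\log^2T$ in place of $r_{\rm P}$.

For equivariant estimators, one can take $V=I$.

The estimator is chosen after $\mathcal I$. A shrinkage rule therefore fails on $\mathcal I$ itself, even if it was tuned in advance with full knowledge of the plant and of $\mathbb P^\star$. Letting $T\to\infty$ in (b) shows that no point estimator has a finite guarantee over the admissible instances, for any $N$.

The idea behind (a) is as follows. We build a plant that couples each variance scale to the next. Small excess cost then forces $\tilde\Sigma$ to be nearly proportional to $\Sigma$, with the same factor at all scales, apart from an exceptional subspace. An estimate with this property can only perform well on the dominant output if it locates the leading eigenvector more accurately than the data allow.

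To handle the exceptional subspace, define
$$\tau(A)=\min_B\{\operatorname{rank}B+\|A-B\|_F^2\}=\sum_i\min\{1,s_i(A)^2\},$$
where $s_i(A)$ are the singular values. The equality follows from the Eckart–Young theorem. The definition gives $\tau(A)=\tau(A^\top)\le\min\{\operatorname{rank}A,\|A\|_F^2\}$ and
$$\tau(A+B)\le2\tau(A)+2\tau(B),\qquad\tau([A\ B])\le\tau(A)+\tau(B),\qquad\tau(AB)\le\max\{1,\|B\|^2\}\,\tau(A).$$

For $O\succ0$ and a matrix $W$ with orthonormal columns, set
$$X(W)=(W^\top OW)^{-1}W^\top O-W^\top .$$

**Lemma 3.** Let $o>0$ and $\Xi=O/o-I$. If $W^\top R=I$ and $\|R\|\le2$, then
$$\tau(\Xi W)\le C\big(\tau(\Xi R)+\|X(W)\|_F^2\big)$$
for an absolute constant $C$.

*Proof.* Write $X=X(W)$ and $\Gamma=W^\top\Xi W$. The identity $W^\top O/o=(I+\Gamma)(W^\top+X)$ gives
$$W^\top\Xi=\Gamma W^\top+X+\Gamma X.\tag{6}$$
Thresholding singular values splits any matrix $Y$ as $Y_0+Y_1$, with $\operatorname{rank}Y_0\le4\|Y\|_F^2$ and $\|Y_1\|\le1/2$. Apply this to $Y=XR$. Multiplying (6) by $R$ and rearranging,
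$$\Gamma=(W^\top\Xi R-Y-\Gamma Y_0)(I+Y_1)^{-1}.$$
Hence $\tau(\Gamma)$ is at most an absolute constant times $\tau(\Xi R)+\|X\|_F^2$. The same splitting applied to $X$ gives $\tau(\Gamma X)\le2\tau(\Gamma)+8\|X\|_F^2$. Substituting both bounds into (6) proves the claim. ∎

*Proof of Theorem 2.* We bound the failure probability averaged over a Haar-distributed $V$. This allows two reductions.

First, we may assume $\tilde\Sigma\succ0$. The CE controller for $\tilde\Sigma$ is the limit of those for $\tilde\Sigma+\mu I$ as $\mu\downarrow0$, and a lower bound on $\Pr(\Delta\ge\epsilon)$ passes to the limit by Fatou's lemma.

Second, we may assume equivariance. With $V$ Haar distributed, the randomized estimator $V^\top\tilde\Sigma(V\mathcal D)V$ is equivariant. Its excess cost on $\mathcal I$ has the law of the original excess cost on $\mathcal I_V$.

**Part (a), Step 1: the instance.** Let $q\ge2$ be an integer depending only on $\alpha$, to be fixed in Step 2. Choose $L$ with $q^L\le N^{1/\alpha}<q^{L+1}$. Let
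$$\mathbb R^d=\mathcal V_0\oplus\dots\oplus\mathcal V_L,\qquad\dim\mathcal V_\ell=2q^\ell,\qquad\Sigma|_{\mathcal V_\ell}=\sigma_\ell^2I,\qquad\sigma_\ell^2=(4q^\ell)^{-\alpha}.$$
Levels $0,\dots,\ell$ have total dimension at most $4q^\ell$, so $\mathcal N(0,\Sigma)$ satisfies Assumption 1. Put $\eta=\Sigma^{-1/2}\xi$.

Let $e,a_0$ be an orthonormal basis of $\mathcal V_0$. For $\ell\ge1$, choose $a_\ell$ with $q^\ell$ columns and $b_\ell$ with $q^{\ell-1}$ columns, jointly orthonormal in $\mathcal V_\ell$. Define
$$W_0=e,\qquad W_\ell=\big[W_{\ell-1},\ (a_{\ell-1}+b_\ell)/\sqrt2\big],\qquad R_\ell=\big[W_{\ell-1},\ \sqrt2\,a_{\ell-1}\big].$$
Then $W_\ell$ has orthonormal columns, $W_\ell^\top R_\ell=I$ and $\|R_\ell\|=\sqrt2$. The columns of $W_\ell$ lie in levels at most $\ell$, and those of $R_\ell$ in levels below $\ell$.

The stages are $\ell=L,L-1,\dots,0$, in this order. At stage $\ell$, the controller observes $(I-W_\ell W_\ell^\top)\eta$, which determines all earlier observations. It tracks $\sigma_\ell W_\ell^\top\eta$. This target is independent of the observations so far, so the oracle uses $u=0$. The oracle cost is $\sum_\ell\sigma_\ell^2\operatorname{rank}W_\ell\asymp1$, and
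$$\|\Phi^\star\|^2\le\max_j\sum_{\ell\ge j}\sigma_\ell^2/\sigma_j^2\le2 .$$
Thus the instance is admissible.

Let $O=\Sigma^{1/2}\tilde\Sigma^{-1}\Sigma^{1/2}$ be the estimated precision matrix of $\eta$. The CE tracking error at stage $\ell$ is $\sigma_\ell(W_\ell^\top+X(W_\ell))\eta$. Indeed, this vector differs from the target by a function of the observation, and it is uncorrelated with the observation under the covariance $O^{-1}$. Therefore
$$\Delta(\Phi_{\rm ce})=\sum_{\ell=0}^L\sigma_\ell^2\|X(W_\ell)\|_F^2.\tag{7}$$
Let $\epsilon=c\,r_{\rm P}$, and suppose for contradiction that $\Pr(\Delta(\Phi_{\rm ce})\ge\epsilon)\le1/(8q)$.

**Step 2: all scales share one factor.** Let $\mathcal G$ be the group of orthogonal matrices that preserve every $\mathcal V_\ell$. Call $G\in\mathcal G$ *good* if
$$\sum_\ell\sigma_\ell^2\|X(GW_\ell)\|_F^2<\epsilon .$$
By equivariance, $G^\top OG$ has the law of $O$. By (7), each fixed $G$ is therefore bad with probability at most $1/(8q)$. Fubini's theorem and Markov's inequality show that, with probability at least $1/2$, the identity is good and the bad set has Haar measure less than $1/(2q)$. Fix such an outcome.

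Put $o=e^\top Oe$, $\Xi=O/o-I$ and $\tau_\ell=\tau(\Xi P_\ell)$, where $P_\ell$ projects onto levels $0,\dots,\ell$. Since $\Xi e=X(e)^\top$, we have $|\Xi e|^2\le\epsilon/\sigma_0^2$.

The elements $G$ with $1/2\le|e^\top Ge|\le\sqrt3/2$ have measure $1/3$, so one of them is good. Apply Lemma 3 with $W=Ge$ and $R=e/(e^\top Ge)$. The pair $e,Ge$ is a basis of $\mathcal V_0$ with bounded condition number, so $\tau_0\lesssim\epsilon/\sigma_0^2$.

For $\ell\ge1$, choose $G_1,\dots,G_{2q}\in\mathcal G$ such that the columns of the matrices $G_jb_\ell$ form an orthonormal basis of $\mathcal V_\ell$. Multiplying all $G_j$ on the left by one Haar element and using a union bound, we may take them all good.

Apply Lemma 3 to $G_jW_\ell$ and $G_jR_\ell$, noting that $\tau(\Xi G_jR_\ell)\le2\tau_{\ell-1}$. The last block of $G_jW_\ell$ is $G_j(a_{\ell-1}+b_\ell)/\sqrt2$, and $\tau(\Xi G_ja_{\ell-1})\le\tau_{\ell-1}$. Hence $\tau(\Xi G_jb_\ell)$ is at most an absolute constant times $\tau_{\ell-1}+\epsilon/\sigma_\ell^2$. Concatenating the blocks gives
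$$\tau_\ell\le C_0\,q\,\big(\tau_{\ell-1}+\epsilon/\sigma_\ell^2\big),$$
where $C_0$ is absolute.

Now fix $q$ with $q^{\alpha-1}\ge2C_0$. The recursion becomes $\sigma_\ell^2\tau_\ell\le\frac12\sigma_{\ell-1}^2\tau_{\ell-1}+C_0q\epsilon$, so $\tau(\Xi)\lesssim\epsilon/\sigma_L^2$. Write $k=\dim\mathcal V_L\asymp N^{1/\alpha}$ and $\nu=\sqrt{k/(8N)}$. We have $r_{\rm P}\asymp k\sigma_L^2\asymp\nu^2$. For small $c$, it follows that with probability at least $1/2$,
$$\tau(\Xi)\le k/16,\qquad|\Xi e|\le\nu/36.\tag{8}$$

**Step 3: such an estimate is too informative.** Let $s=\sigma_L/\sigma_0$ and $r=s\nu<1$. For large $N$, we have $s^2\le1/36$ and $k\ge4$. For a unit vector $\omega\in\mathcal V_L$, let $V_\omega$ be the rotation in the plane of $e$ and $\omega$ that sends $e$ to
$$e_\omega=\sqrt{1-r^2}\,e+r\omega .$$
Draw $\omega$ uniformly, and draw the samples from $\mathcal N(0,V_\omega\Sigma V_\omega^\top)$. By equivariance, with probability at least $1/2$,
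$$\tilde\Sigma^{-1}=o\,V_\omega\Sigma^{-1/2}(I+\Xi)\Sigma^{-1/2}V_\omega^\top\tag{9}$$
for some $o>0$ and some symmetric $\Xi$ satisfying (8).

Let $S$ be the compression of $\tilde\Sigma^{-1}$ to $\mathcal V_L$, and let $m$ be its $(k/2)$-th largest eigenvalue. By (8), at most $k/4$ eigenvalues of $\Xi$ exceed $1/2$ in modulus. The vectors $x\in\mathcal V_L$ orthogonal to their eigenvectors and to $\omega$ form a space of dimension at least $k/2$. They are fixed by $V_\omega$ and satisfy $x^\top Sx\ge o|x|^2/(2\sigma_L^2)$. Thus $o\le2\sigma_L^2m$.

By (9), the component of $\tilde\Sigma^{-1}e_\omega$ in $\mathcal V_L$ has norm at most
$$\frac{or}{\sigma_0^2}+\frac{o|\Xi e|}{\sigma_0\sigma_L}\le2mr\Big(s^2+\frac{|\Xi e|}{\nu}\Big)\le\frac{mr}9 .$$
This component equals $r(S\omega+h)$, where $h$ is the component of $r^{-1}\sqrt{1-r^2}\,\tilde\Sigma^{-1}e$ in $\mathcal V_L$. The objects $S,m,h$ depend only on $\tilde\Sigma$. We have shown that the event
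$$\mathcal E=\{|S\omega+h|\le m/9\}$$
has probability at least $1/2$.

Compare this experiment with one in which the samples come from $\mathcal N(0,\Sigma)$, independently of $\omega$. Given $\tilde\Sigma$, the event $\mathcal E$ confines the projection of $\omega$ onto the top $k/2$ eigenvectors of $S$ to a ball of radius $1/9$. That projection has density proportional to $(1-|x|^2)^{k/4-1}$. Comparison with the centered ball of radius $1/2$ shows that $\mathcal E$ now has probability at most
$$(2/9)^{k/2}(4/3)^{k/4}\le e^{-k/2}.$$
By data processing, the Kullback–Leibler divergence of the first experiment from the second is at least $k/4-\log2$. But this divergence equals
$$\frac{Nr^2}{2}\Big(\frac1s-s\Big)^2\le\frac{N\nu^2}2=\frac k{16}.$$
This is a contradiction for $k\ge4$, which proves (a).

**Part (b).** Let $n=T-1$, $k=2N$ and $\sigma^2=k^{-\alpha}$. Take $\xi=(\xi_1,\dots,\xi_n)$, with every block equal to $\sigma g/\sqrt n$ for a single $g\sim\mathcal N(0,I_k)$. The covariance has $k$ eigenvalues equal to $\sigma^2$, and the rest vanish.

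We use the classical example for the unboundedness of triangular truncation [17]. Let $H_{ts}=1/(\pi(t-s))$ for $t\ne s$, and $H_{tt}=0$. Hilbert's inequality states that $\|H\|\le1$. Put $F=H(I-\mathbf1\mathbf1^\top/n)$.

At stage $t=1,\dots,n$, the controller observes $\xi_t$ and tracks $\sum_sF_{ts}\xi_s$. All targets vanish under $\mathbb P^\star$. Hence $u=0$ is an oracle, with gain at most one, and the instance is admissible. With $h_j$ the $j$-th harmonic number,
$$f_t:=\sum_{s\le t}F_{ts}=\frac1\pi\Big[\Big(1-\frac tn\Big)h_{t-1}+\frac tn\,h_{n-t}\Big]\gtrsim\log T\qquad\text{for }\frac n4<t\le\frac{3n}4 .$$

The CE input is $u_t=\sum_{s\le t}F_{ts}\xi_s+G_t\xi_{\le t}$. Here $G_t$ is the regression matrix of $\sum_{s>t}F_{ts}\xi_s$ on $\xi_{\le t}$ under $\tilde\Sigma$.

Condition on the data. Let $P$ be the rank-$N$ projection of $\mathbb R^k$ onto the orthogonal complement of the $N$ sampled values of $g$. Consider the orthogonal map that applies $I-2P$ to the blocks after $t$ and leaves the others unchanged. It fixes every sample, and conjugating $\tilde\Sigma$ by it changes $PG_t$ to $-PG_t$. By equivariance, $Y_t=PG_t(\mathbf1\otimes I_k)$ has a symmetric conditional law. Therefore, with conditional probability at least $1/2$,
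$$\mathbb E_{\mathbb P^\star}|u_t|^2\ge\frac{\sigma^2}{n}\|f_tP+Y_t\|_F^2\ge\frac{\sigma^2}{n}f_t^2N .$$
The fraction of stages $t\in(n/4,3n/4]$ satisfying this bound has mean at least $1/2$. It is thus at least $1/4$ with probability at least $1/3$. Summing over these stages gives $\Delta(\Phi_{\rm ce})\gtrsim N^{1-\alpha}\log^2T$. ∎

The exponent in Theorem 2(a) is exact. It is attained by the outer approximation used in the analysis of [1], namely the set of zero mean laws whose covariance lies within $\mu$ of $\hat\Sigma$ in spectral norm. The worst-case cost over that set is $\|\Phi\|^2_{\hat\Sigma+\mu I}$, so its DR controller is itself a CE controller.

**Proposition 1.** Let Assumption 1 hold and let $\tilde\Sigma=\hat\Sigma+I/N$. For large $N$ and any fixed plant, with probability at least $1-\zeta$,
$$\Delta(\Phi_{\rm ce})\lesssim\|\Phi^\star\|^2\,r_{\rm P}\log^2(2T).$$

The proof is in the Appendix. Combining Theorems 1 and 2 gives the separation announced in the title.

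**Corollary 1.** For every $\alpha>1$ there is $\beta=\beta(\alpha)>0$ with the following property. For large $N$, on the instance of Theorem 2(a) and on each of its rotations, each of the two DR controllers satisfies
$$\Delta(\hat\Phi)\le N^{-\beta}r_{\rm P}$$
with probability at least $1-\zeta$. The radii depend only on $N,\alpha,\zeta$.

*Proof.* The ratio $r_{\rm M}/r_{\rm P}$ decays polynomially for all $\alpha>1$, and so does $r_{\rm W}/r_{\rm P}$ for $\alpha>2$. These cases follow from Theorem 1 with $\Phi=\Phi^\star$.

For the Wasserstein ball with $\alpha\le2$, we use $d\le4N^{1/\alpha}$. For large $N$, we have $n=d$ and $\Lambda_n=0$ in the proof of Theorem 1, and
$$\frac1N\sum_{i\le d}i^{1-\alpha}\lesssim N^{-2(\alpha-1)/\alpha}\log N .$$
Thus (5) holds with $\theta=N^{-2(\alpha-1)/(\alpha+1)}\log N$, which is polynomially smaller than $r_{\rm P}$. ∎

The oracle cost on this instance has order one. The same separation therefore holds for the relative suboptimality studied in [1].

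### C. Exact rates and sample complexity

We next show that neither rate in Theorem 1 can be improved. The first lower bound applies to all algorithms, including those that use the plant.

**Theorem 3.** For all large $N$, the following hold.

(a) There is a plant with $T=2$ on which every algorithm that maps the data to an element of $\mathcal A$ has $\Delta\gtrsim r_{\rm M}$ with probability at least $1/2$, for some admissible Gaussian instance.

(b) If $\alpha<1+\sqrt2$, there is an admissible instance with $T=3$ such that, with probability at least $1/2$, every DR controller for $\mathbb B_{\rm W}^\rho$, at every radius $\rho\ge0$, has $\Delta\gtrsim r_{\rm W}$.

The proof is in the Appendix. Part (b) applies even to a radius chosen in hindsight.

For sufficiently small fixed $\zeta$ and large $N$, our results determine the worst-case $(1-\zeta)$-quantile of the excess cost over admissible instances.

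| Design | Worst-case excess cost |
|---|---|
| Best algorithm of any kind | $\asymp r_{\rm M}$ |
| Martingale ball, $\rho^2=Cr_{\rm M}$ | $\asymp r_{\rm M}$ |
| Wasserstein ball, $\rho=Cr_{\rm W}$ (no data-driven radius does better) | $\asymp r_{\rm W}$ |
| Best point estimator, horizons up to $T\ge2+\log_2N$ | between $c\,r_{\rm P}$ and $Cr_{\rm P}\log^2T$ |
| Any point estimator, unrestricted horizons | $\infty$ |

In particular, the Wasserstein ball is minimax optimal exactly when $(\alpha-1)/2\ge\alpha/(\alpha+1)$, that is, when $\alpha\ge1+\sqrt2$.

Inverting the rates gives the number of samples needed for excess cost $\epsilon$. The next table lists three cases and omits logarithmic factors for point estimators.

| Decay | Martingale ball | Wasserstein ball | Best point estimator |
|---|---|---|---|
| $\alpha=3/2$ | $\epsilon^{-2}$ | $\epsilon^{-4}$ | $\epsilon^{-3}$ |
| $\alpha=2$ (Brownian) | $\epsilon^{-3/2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
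| $\alpha=4$ (Matérn $3/2$) | $\epsilon^{-5/4}$ | $\epsilon^{-5/4}$ | $\epsilon^{-4/3}$ |

**Remark 2.** Some restriction on the estimator in Theorem 2 is unavoidable. At a saddle point, a DR controller is optimal for its worst-case law, which depends on the plant. The theorem shows that this dependence cannot be removed. As usual for minimax bounds, the hard instances depend on $N$.

**Remark 3.** Our tracking plants have $\mathbf R=0$. Theorems 2 and 3(a) also hold with $\mathbf R=I$, because $|z-u|^2+|u|^2=\frac12|z|^2+\frac12|z-2u|^2$. Rescaling the input thus halves every excess cost, and the instances remain admissible.

### D. Numerical implementation

By Lemma 1, the minimax optimal controller solves the convex program
$$\min_{\Phi\in\mathcal A,\ t}\ \|\Phi\hat\Sigma^{1/2}\|_F^2+\rho^2t\qquad\text{subject to}\qquad\begin{bmatrix}tI&\Phi^\top\\ \Phi&I\end{bmatrix}\succeq0 .$$
This is a mixed $\mathcal H_2/\mathcal H_\infty$ synthesis with an empirical $\mathcal H_2$ term. Its size does not depend on $N$. It requires neither the eigenvectors of $\Sigma$ nor a bound on the oracle's gain.

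## IV. Conclusion

We determined the dimension-free minimax rate for learning linear output-feedback controllers under polynomial covariance decay. A martingale Wasserstein ball attains this rate for every decay exponent, and the ordinary ball attains it exactly when $\alpha\ge1+\sqrt2$. No plant-independent point estimate attains it for any exponent. An ambiguity set is thus a strictly more useful summary of disturbance data than a single law, even without distribution shift or model misspecification. Open questions include choosing the radius without knowing $\alpha$, and whether the separation persists for estimators that know the sensors but not the cost.

## Appendix

*Proof of Proposition 1.* Let $\mu=1/N$, $S=(\Sigma+\mu I)^{1/2}$ and $d_\mu=\operatorname{Tr}(\Sigma S^{-2})$. Assumption 1 gives $d_\mu\lesssim N^{1/\alpha}$, so $\mu d_\mu\lesssim r_{\rm P}$. Let $\Phi_\mu$ minimize $\|\Phi S\|_F$ over $\mathcal A$.

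We first bound the bias. Let $\mathcal T$ be the Frobenius-orthogonal projection onto $(\mathcal A-\mathcal A)S$. In (1), orthogonalize the ranges of the block columns of $\mathbf G$ backward in time. Orthogonalize the row spaces of the block rows of $\mathbf HS$ forward in time. This gives two families of mutually orthogonal projections, $(P_t)$ and $(Q_s)$, with
$$\mathcal T(Y)=\sum_{s\le t}P_tYQ_s .$$
Dyadic subdivision splits $\{s\le t\}$ into at most $2+\log_2T$ families of rectangles. Within each family, the rectangles have disjoint rows and disjoint columns, so the family defines a contraction in spectral norm. Hence $\|\mathcal T(Y)\|\le(2+\log_2T)\|Y\|$, as in [17].

Subtracting the normal equations for $\Phi_\mu$ and $\Phi^\star$ gives $(\Phi_\mu-\Phi^\star)S=-\mu\mathcal T(\Phi^\star S^{-1})$. Since $\|S^{-1}\|^2\le1/\mu$,
$$\Delta(\Phi_\mu)\le d_\mu\|(\Phi_\mu-\Phi^\star)S\|^2\le\mu d_\mu(2+\log_2T)^2\|\Phi^\star\|^2 .$$

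Next let $D=\Phi_{\rm ce}-\Phi_\mu$. The normal equations give $\|D\|^2_{\hat\Sigma+\mu I}=-\langle D,\Phi_\mu Z\rangle$. For large $N$, Lemma 2(ii) with $B=S^{-1}$ gives $\hat\Sigma+\mu I\succeq S^2/2$ with probability at least $1-\zeta/2$. On this event,
$$\|D\|_\Sigma\le\|DS\|_F\le2\|\Phi_\mu ZS^{-1}\|_F .$$
By Lemma 2(i),
$$\mathbb E\|\Phi_\mu ZS^{-1}\|_F^2\lesssim\|\Phi_\mu\|_\Sigma^2\,\frac{d_\mu}N\lesssim\big(\|\Phi^\star\|^2+\Delta(\Phi_\mu)\big)r_{\rm P}.$$
Markov's inequality and the bias bound finish the proof. ∎

*Proof of Theorem 3.* We use two standard Gaussian facts. The singular values of a standard Gaussian $n\times k$ matrix, $n\ge k$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [18]. By Anderson's inequality, a ball of given radius has the largest Gaussian measure when it is centered at the mean.

**Part (a).** For each power of two $m\le N$, let $k_m=\lceil(Nm^\alpha)^{1/(\alpha+1)}\rceil$, so that $m\le k_m\le N$. Let $\xi$ consist of independent blocks $(x_m,z_m)$ with
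$$x_m\sim\mathcal N(0,c_1k_m^{-\alpha}I_{k_m}),\qquad z_m=B_mx_m+e_m,\qquad e_m\sim\mathcal N(0,c_1m^{-\alpha}I_m),$$
where $e_m$ is independent of $x_m$. In a single stage, the controller observes all $x_m$ and tracks all $z_m$.

Suppose that $\|B_m\|\le1$ for all $m$. Then $\|\Phi^\star\|\le\sqrt2$, and block $m$ has covariance at most $3c_1\operatorname{diag}(k_m^{-\alpha}I,m^{-\alpha}I)$. Both $m$ and $k_m$ grow geometrically, up to rounding. The number of eigenvalues at least $t$ is therefore $\lesssim(c_1/t)^{1/\alpha}$, and the instance is admissible for small $c_1$.

Draw the entries of $B_m$ independently from $\mathcal N(0,1/(9k_m))$. There are at most $1+\log_2N$ blocks, and $k_m\ge N^{1/(\alpha+1)}$. Hence, with probability tending to one, every block has $\|B_m\|\le1$ and a design matrix $X_m\in\mathbb R^{N\times k_m}$ with $\|X_m\|^2\le9Nc_1k_m^{-\alpha}$.

Given data that satisfy the design bound, the rows of $B_m$ are independent Gaussian vectors with precision
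$$9k_mI+\frac{m^\alpha}{c_1}X_m^\top X_m\preceq18k_mI .$$
Let $\hat B_m$ be the block of the algorithm's gain that maps $x_m$ to the input tracking $z_m$. By Anderson's inequality, $\|\hat B_m-B_m\|_F^2$ stochastically dominates $\chi^2_{mk_m}/(18k_m)$. It is therefore at least $m/36$ with conditional probability at least $1-e^{-mk_m/16}$.

With probability tending to one, the instance is thus admissible and
$$\Delta\ge\sum_mc_1k_m^{-\alpha}\|\hat B_m-B_m\|_F^2\gtrsim\sum_mm\,k_m^{-\alpha}\gtrsim r_{\rm M}.$$
Averaging over the prior yields a fixed admissible instance with the claimed property.

**Part (b).** Let $\theta=r_{\rm W}=N^{-(\alpha-1)/2}$, so that $\theta\to0$ and $N\theta\to\infty$. Set
$$k=4N,\qquad\sigma^2=(2k+2)^{-\alpha},\qquad\Gamma^2=\frac1{100\,\theta},\qquad\varepsilon=e^{-N}.$$
Let $\xi=(z_1,x_1,z_2,x_2)$. The scalar components are $x_1\sim\mathcal N(0,\theta/10)$ and $z_1=x_1+g/2$, with $g$ an independent standard Gaussian. Independently, draw $h\sim\mathcal N(0,I_k)$ and let $(z_2,x_2)$ equal $(0,\sigma h)$ or $(\varepsilon\Gamma h,\varepsilon h)$ with equal probability. We call these the first and second type.

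The controller first observes $x_1$ and tracks $z_1$. It then observes $x_2$ and tracks $z_2$. A policy is a triple $(\beta,b,U)$ with $u_1=\beta x_1$ and $u_2=bx_1+Ux_2$.

The law is an equal mixture of two centered Gaussians, so the moment condition holds with $\kappa=6$. For large $N$, the scalar block has eigenvalues at most $1$ and $2^{-\alpha}$, and all other eigenvalues are at most $\sigma^2$. The oracle is $(1,0,u^\star I)$ with $u^\star=\varepsilon^2\Gamma/(\sigma^2+\varepsilon^2)\le1$, and its gain is $\sqrt2$. Thus the instance is admissible, and
$$\Delta\ge\frac{\theta}{10}(\beta-1)^2+\frac{\sigma^2}2\|U-u^\star I\|_F^2.\tag{10}$$

Write $|\cdot|_N$ and $\langle\cdot,\cdot\rangle_N$ for the norm and inner product of $L^2(\hat{\mathbb P})$. With probability tending to one, the following events hold. None of them involves $\rho$.

1. $\min_\beta|z_1-\beta x_1|_N\ge1/3$ and $|z_2|_N\le\theta/20$.
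2. $\langle x_1,x_1+g\rangle_N\le(\theta/5)\,|x_1+g|_N$.
3. The matrix $[h^1,\dots,h^N]$ has condition number at most $4$.
4. At least $N/3+2$ samples are of the second type.

For the first event, the minimum tends to $1/2$ in probability. For the second, $|x_1|_N^2/\theta\to1/10$, $|x_1+g|_N\to1$, and $\langle x_1,g\rangle_N=O_P(\sqrt{\theta/N})=o_P(\theta)$.

Define the convex function
$$\varphi(\beta)=|z_1-\beta x_1|_N+\rho\sqrt{1+\beta^2}.$$
Let $\delta_\beta$ perturb only $(z_1,x_1)$, by
$$\rho\,\frac{(1,-\beta)}{\sqrt{1+\beta^2}}\cdot\frac{z_1-\beta x_1}{|z_1-\beta x_1|_N}.$$
This perturbation is feasible and makes the first-stage cost equal to $\varphi(\beta)^2$. With $\tilde x_1$ the perturbed value of $x_1$, we obtain
$$J_{\rm dr}(\beta,b,U)\ge\varphi(\beta)^2+|z_2-b\tilde x_1-Ux_2|_N^2.\tag{11}$$

*Case $\rho\ge\theta$.* By the second event, $\varphi'(1/2)\ge\rho/\sqrt5-\theta/5\ge\theta/5$. By Lemma 1 and the first event,
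$$J_{\rm dr}(1/2,0,0)^{1/2}\le\varphi(1/2)+\theta/20 .$$
By (11) and convexity, every minimizer has $\beta\le3/4$. Then (10) gives $\Delta\ge\theta/160$.

*Case $\rho<\theta$.* By the third event, there is $U_0$ with $\|U_0\|\le4\Gamma$ that maps $h^j$ to $0$ for samples of the first type and to $\Gamma h^j$ for samples of the second. Thus $z_2-U_0x_2$ vanishes on all samples.

Let $\rho_1\le\rho$ be the $L^2$ norm of the adversary's perturbation of the scalar block. The cost of $(\beta,0,U_0)$ is at most
$$\Big(|z_1-\beta x_1|_N+\rho_1\sqrt{1+\beta^2}\Big)^2+(\rho^2-\rho_1^2)(1+16\Gamma^2).$$
Its derivative in $\rho_1$ is at least $2/3-2\theta(1+16\Gamma^2)$, which is nonnegative once $\theta\le1/6$. Hence $J_{\rm dr}(\beta,0,U_0)\le\varphi(\beta)^2$ for every $\beta$. At any minimizer, the last term in (11) must therefore vanish.

Combine the resulting sample equations using coefficients $c_j$ supported on the second type and satisfying $\sum_jc_j=\sum_jc_j\tilde x_1^j=0$. These two constraints eliminate the sample mean and the term in $b$. We obtain $Uy=\Gamma y$ for all $y=\sum_jc_jh^j$, which form a subspace of dimension at least $N/3$. By (10),
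$$\Delta\ge\frac{\sigma^2}2(\Gamma-1)^2\,\frac N3\gtrsim\frac{N^{1-\alpha}}\theta=\theta .$$
The two cases cover every radius. ∎
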